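# Can Mixable Classes Have Different Conditional PCAs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A guidance switch finishes an image begun under one class with the denoiser of another. Its success has been attributed to two properties: the noisy classes are indistinguishable, and their denoiser Jacobians have different leading directions. How far can both hold at once? We study this for ideal denoisers and arbitrary class distributions on $\mathbb R^d$. Suppose the classes have small total variation distance $\varepsilon$ at noise variance $\tau_0$. For most variances in $[\tau_0,2\tau_0]$ and most noisy images, we prove that their Jacobians differ by $O(\varepsilon\sqrt{1+\Lambda})$ in Frobenius norm. Here $\Lambda$ is the root mean square top eigenvalue of the source Jacobian. The bound is dimension-free for a log-concave source and is always $O(\varepsilon d^{1/4})$. We construct classes showing that both $\sqrt\Lambda$ and $d^{1/4}$ are optimal. At one prescribed noise level with $\Lambda\le\sqrt d$, the optimal rate is instead $\varepsilon\sqrt d$, up to a factor $\log^2(e/\varepsilon)$. When the target is not confined to a hyperplane, these results are lower bounds on the total variation error of the switch, for every DDIM schedule.

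## 1 Introduction

If two classes look the same under noise, how can their denoisers respond differently to the same image? The question arises in guidance switching, where sampling starts under a source class and ends under a target class (Liew et al., 2022).

Anonymous (2026) explains switching with two ideas. The first is *conditional PCA*. The Jacobian of an ideal denoiser is a scaled conditional covariance, and its leading directions supply the features of the target class. In their experiments, one noisy image has dog-like directions under one label and eagle-like directions under another. The second idea is *mixability*: a switch works once noise has made the classes indistinguishable. That paper leaves open when a switch samples the target distribution.

The two ideas constrain each other. Mixability makes the noisy likelihood ratio close to one, and the difference of the Jacobians is a multiple of the Hessian of its logarithm. But a small function can have a large Hessian. Gaussian smoothing gives little direct help, since two derivatives of the Gaussian kernel cost a factor of order $d$.

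Work on empirical Bayes bounds the difference of two *posterior means* by a distance between the noisy laws (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020; Chen & Wu, 2026). Conditional PCA needs one more derivative. To say anything about images, we also need the correct dependence on dimension.

**Contributions.** For ideal denoisers, we show that a class-specific conditional PCA forces a switching error. If the Jacobians typically differ by a constant while the noise variance doubles, that error is at least of order $(1+\Lambda)^{-1/2}$, where $\Lambda$ measures the top eigenvalue of the source Jacobian. It is therefore always at least of order $d^{-1/4}$. If they differ at one noise level and $\Lambda\le\sqrt d$, the error is at least of order $d^{-1/2}$, up to logarithms. Examples match all three rates. No support, moment or density assumption enters the Jacobian inequalities.

## 2 The Switching Mechanism

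Let $\mu$ and $\nu$ be the source and target distributions on $\mathbb R^d$. A noisy image is $y=x+\sqrt\tau z$, with $z\sim\mathcal N(0,I)$ independent of $x$. Its density is $p_\tau$ when $x\sim\mu$ and $q_\tau$ when $x\sim\nu$. The ideal source denoiser is $g^\mu_\tau(y)=\mathbb E[x\mid y]$. Tweedie's identity gives its Jacobian,

$$J^\mu_\tau(y)=\tau^{-1}\operatorname{Cov}(x\mid y)=I+\tau\nabla^2\log p_\tau(y). \tag{2.1}$$

Define $g_\tau^\nu$ and $J^\nu_\tau$ likewise. This is the setting of Anonymous (2026) with guidance weight zero, after dividing their noisy image by $\alpha_t$ and putting $\tau=\sigma_t^2/\alpha_t^2$.

For a switch at variance $\tau_0>0$, we compare

$$D_\tau:=J^\nu_\tau-J^\mu_\tau=\tau\nabla^2\log\frac{q_\tau}{p_\tau}
\qquad\text{and}\qquad
\varepsilon:=\operatorname{TV}(p_{\tau_0},q_{\tau_0}). \tag{2.2}$$

Adding noise contracts total variation, so $\operatorname{TV}(p_\tau,q_\tau)\le\varepsilon$ for $\tau\ge\tau_0$. We assume $\varepsilon>0$, since otherwise $\mu=\nu$. Throughout, $c$ and $C$ denote positive universal constants.

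A target DDIM step from $\tau$ to $\tau'<\tau$ is (Song et al., 2021)

$$y\mapsto \sqrt{\tau'/\tau}\,y+\big(1-\sqrt{\tau'/\tau}\big)g^\nu_\tau(y).$$

Let $T$ be any finite composition of these steps starting at $\tau_0$. Assume that sampling before $\tau_0$ is exact. The output law is then $T_\#p_{\tau_0}$ with a switch and $T_\#q_{\tau_0}$ without one. We call their total variation distance the *switching error*.

**Proposition 2.1.** *If $\nu$ is not supported on an affine hyperplane, or if the tail stops at positive noise, the switching error equals $\varepsilon$.*

*Proof.* Under either hypothesis every step has a positive definite Jacobian, by (2.1). It is strictly monotone and hence injective. A continuous injection of $\mathbb R^d$ preserves total variation. □

Thus closeness of the noisy laws, used as a sufficient condition by Li & Chen (2024), is also necessary for this sampler.

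## 3 Conditional PCA as a Lower Bound on Switching Error

Fix $\lambda\ge1$. Draw $\tau$ uniformly from the window $[\tau_0,(1+1/\lambda)\tau_0]$, and then draw $y\sim p_\tau$. These are the states the sampler visits just before the switch. Put

$$\Lambda:=\big(\mathbb E\|J^\mu_\tau(y)\|_{\rm op}^2\big)^{1/2}. \tag{3.1}$$

This is finite because $\operatorname{tr}J^\mu_\tau(y)\le\mathbb E[|z|^2\mid y]$.

**Theorem 3.1.** *Let $\mu,\nu$ be arbitrary and let $0<\delta<1$. If $\varepsilon\le\delta/8$, then with probability at least $1-\delta$,*

$$\|D_\tau(y)\|_F\le C\delta^{-2}\,\varepsilon\sqrt{\lambda(\lambda+\Lambda)}.$$

*For $\lambda=1$ we always have $\Lambda\le3\sqrt d$, so the right side is $O(\delta^{-2}\varepsilon d^{1/4})$.*

If the source denoiser is $L$-Lipschitz on the window, then $\Lambda\le L$. If the source is log-concave, the Brascamp–Lieb inequality gives $\Lambda\le1$. In both cases the bound is dimension-free and the target is unrestricted. Exchanging the classes allows the target's $\Lambda$ instead, at a cost of $\varepsilon$ in probability.

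**Corollary 3.2.** *Take $\lambda=1$.*

1. *If $\|D_\tau(y)\|_F\ge a$ with probability at least $1/2$, then*
$$\varepsilon\ge c\min\Big\{1,\frac a{\sqrt{1+\Lambda}}\Big\}\ge \frac c2\min\{1,ad^{-1/4}\}.$$
2. *Let $P^\mu,P^\nu$ project onto the leading $r$ eigendirections of the two Jacobians, where $r<d$. Suppose that, with probability at least $1/2$, eigenvalues $r$ and $r+1$ of $J^\nu_\tau(y)$ differ by at least $g>0$ and $\|P^\mu-P^\nu\|_F^2\ge r$. Then*
$$\varepsilon\ge c\min\big\{1,\ g\sqrt{r/(1+\Lambda)}\big\}.$$

*Proof.* For the first part, take $\delta=1/3$. For the second, the Davis–Kahan inequality of Yu et al. (2015, Theorem 2) gives $\|P^\mu-P^\nu\|_F\le2\sqrt2\,\|D_\tau\|_F/g$. Apply the first part with $a=g\sqrt{r/8}$. □

A spectral gap and class-specific leading directions are the two ingredients of the power-iteration account of switching. With a uniformly Lipschitz source denoiser, a fixed gap and distinct directions across the window force a constant error. By Proposition 2.1, a longer tail cannot reduce it.

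**Absorbing the difference between the classes.** The proof lets $q-p$ diffuse while absorbing it at rate $Mp$ wherever it is nonzero. Only $2\varepsilon$ units of mass are available, so absorption takes place on a small part of space and time. Elsewhere, $q/p-1$ agrees exactly with a solution of a heat equation with bounded forcing. An energy estimate bounds the Hessian of that solution. Sections B and C.1 give the details.

## 4 Switching at One Prescribed Time

Theorem 3.1 permits exceptional noise levels. We next bound what can happen at any one of them. Here $y\sim p_{\tau_0}$, and $\Lambda$ is defined by (3.1) with $\tau=\tau_0$.

**Theorem 4.1.** *Let $\mu,\nu$ be arbitrary, let $0<\delta<1$, and put $\lambda_0=\sqrt d\log^2(e/\varepsilon)$. If $\varepsilon\le c\delta$, then with probability at least $1-\delta$,*

$$\|D_{\tau_0}(y)\|_F\le C\delta^{-3}\,\varepsilon\sqrt{\lambda_0(\lambda_0+\Lambda)}.$$

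A single noise level therefore obeys the bound for a window of relative length about $d^{-1/2}$. In particular, suppose $\Lambda\le\sqrt d$ and $\|D_{\tau_0}(y)\|_F\ge1$ with probability at least $1/2$. Solving the inequality for $\varepsilon$ gives

$$\varepsilon\ge\frac{c}{\sqrt d\,\log^2(ed)}.$$

The proof is in Section C.2.

## 5 Memorized Images as Extremal Examples

Our examples mix a Gaussian with a weighted, countable set of memorized images. We choose the density of this set so that individual images just become identifiable at a given noise level. By scaling, take $\tau_0=1$.

**Theorem 5.1.** *There is a universal $n_0$ such that the following hold for every $\epsilon\in(0,1]$.*

1. *For $d\ge n_0$ and $\mu=\mathcal N(0,I_d)$, there is a target with $\operatorname{TV}(\mu,\nu)\le\epsilon$ such that*
$$\|D_\tau(y)\|_{\rm op}\ge c\,\epsilon\sqrt d$$
*with probability at least $0.9$. This holds both at $\tau=1$ and on the window with $\lambda=\sqrt d$.*
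2. *For integers $n\ge n_0$ and $d\ge Cn^2$, there are classes with $\operatorname{TV}(\mu,\nu)\le\epsilon$ such that, on the window $[1,2]$, we have $\Lambda\le Cn$ and*
$$\|D_\tau(y)\|_{\rm op}\ge c\,\epsilon\sqrt n$$
*with probability at least $0.9$.*

The first part shows that Theorem 4.1 is optimal up to its logarithm when $\Lambda\le\sqrt d$. It also shows that the linear dependence on $\lambda$ in Theorem 3.1 is necessary. The second part shows that $\sqrt\Lambda$ is necessary, and taking $n$ of order $\sqrt d$ does the same for $d^{1/4}$. Both examples attain the rates already in operator norm.

The classes can also be given disjoint supports. Append a coordinate that is zero for the source and a small constant for the target. This preserves the norms of $D_\tau$ and changes $\varepsilon$ arbitrarily little. The constructions are in Section D.

## 6 Discussions

Under the hypotheses of Proposition 2.1 and Corollary 3.2, with $\Lambda$ bounded and the gap bounded below, the conditional PCA account cannot be strengthened to a guarantee of vanishing sampling error. Class-specific directions then imply that switched outputs are statistically distinguishable from ordinary target outputs. This is consistent with the novelty that Anonymous (2026) observes after a switch.

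Four limitations remain. (1) We treat ideal denoisers with guidance weight zero, and a learned Jacobian need not satisfy (2.1). (2) Total variation is stricter than success as judged by a classifier. (3) At one prescribed time, a logarithmic gap remains, and we do not know the optimal rate when $\Lambda\gg\sqrt d$. (4) Our constants are too large to give a useful numerical bound for a particular model.

## A Additional Related Work

The empirical Bayes inequalities cited in the introduction compare posterior means in mean square. Jung & Gao (2026) relate total variation to Hellinger distance for compactly supported priors. Gu et al. (2026) compare posterior covariances of bounded variables that are close before noise is added. Our hypothesis concerns only the noisy laws, and our conclusion holds in probability. For a single law, arXiv:2612.37978 bounds the posterior covariance across noise levels and shows that it can be much larger at one prescribed level.

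The closest method comes from harmonic analysis. Obstacle decompositions, which go back to Brezis & Strauss (1973), yield dimension-free weak-type bounds for Riesz transforms (Ouyang et al., 2026; Gutiérrez & Manfredi, 2026). Chen et al. (2026) use one to control the full Hessian under Gaussian measure by the $L^1$ norm of the Ornstein–Uhlenbeck operator applied to the function. Our decompositions follow this idea, and Lemma C.3 is a weighted variant of theirs. Theorem 3.1 needs only the $L^1$ norm of the function itself, and its reference measure is an arbitrary Gaussian mixture. Its absorption equation is a signed, weighted form of the problem of Crank & Gupta (1972).

Section B uses standard Bochner calculus (Bakry et al., 2014). Section D uses random constellations near capacity (Poltyrev, 1994), a regime related to the collapse transition of Biroli et al. (2024).

## B An Energy Estimate

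### B.1 The two settings and the assumptions

Rescale so that $\tau_0=1$. Write $\kappa=\|J^\mu_\tau\|_{\rm op}$ and

$$\mathcal A=\tfrac12\Delta+\nabla\log p\cdot\nabla,\qquad W=\frac{\Delta p_1}{p_1}=\mathbb E[|z|^2-d\mid y].$$

For $\tau\ge1$, equation (2.1) and Jensen's inequality give

$$-I\preceq\nabla^2\log p_\tau\preceq\kappa I,\qquad \int W^2p_1\le2d. \tag{B.1}$$

We treat two settings together. In each, $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$ and $\Lambda=\|\kappa\|_2$.

- **Window.** The time $\tau$ is uniform on $\mathcal I=[1,1+1/\lambda]$ and $y\sim p_\tau$. Put $\mathcal L=\partial_\tau-\mathcal A$.
- **Single time.** Here $\tau=1$, $y\sim p_1$ and $\lambda\ge\sqrt d$. Put $\mathcal L=-\mathcal A$.

**Assumption B.1.** The function $h$ and its first two spatial derivatives are square integrable on bounded sets. In the window setting, so is $\partial_\tau h$, and $h(1,\cdot)=0$. For some $M>0$,

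$$|h|\le M/\lambda,\qquad |\mathcal Lh|\le M.$$

We use cutoffs $\chi(y)=\chi_0(y/R)$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals one near zero. Take $R$ large enough that $|\nabla\chi|,|\Delta\chi|\le1$.

Note that $2p\mathcal AF=\Delta(pF)-F\Delta p$ and $\partial_\tau p=\frac12\Delta p$. Integration by parts gives, for smooth $F$,

$$-\mathbb E[\chi\mathcal LF]=\mathcal R(F):=\tfrac12\mathbb E[F\Delta\chi]-
\begin{cases}\lambda\big[\int\chi Fp_\tau\big]_{\tau=1}^{1+1/\lambda}&\text{(window)},\\[2pt] \frac12\mathbb E[\chi FW]&\text{(single time)}.\end{cases} \tag{B.2}$$

Suppose $F\ge0$ and, in the window setting, $F(1,\cdot)=0$. Then (B.1) gives

$$\mathcal R(F)\le2\lambda\|F\|_2. \tag{B.3}$$

Finally, put $\operatorname{div}_pV=p^{-1}\operatorname{div}(pV)$. For a compactly supported $H^1$ vector field, two integrations by parts and (B.1) give

$$\mathbb E(\operatorname{div}_pV)^2=\mathbb E\operatorname{tr}\big((\nabla V)^2\big)-\mathbb E\,V^\top(\nabla^2\log p)V\le\mathbb E\|\nabla V\|_F^2+\mathbb E|V|^2. \tag{B.4}$$

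### B.2 Bounding the Hessian

**Lemma B.2.** *Under Assumption B.1, for every $K\ge1$, with probability at least $1-88/K^2$,*

$$|\nabla h|\le KM/\sqrt\lambda,\qquad \|\nabla^2h\|_F\le K^2M\sqrt{1+\Lambda/\lambda}.$$

*Proof.* Write $G=\nabla h$, $H=\nabla^2h$, $m=\mathcal Lh$ and $b=KM/\sqrt\lambda$. Define

$$\phi(G)=b\sqrt{b^2+|G|^2}-b^2,\qquad v=\nabla\phi(G),\qquad Q=\operatorname{tr}\big(H\,\nabla^2\phi(G)\,H\big).$$

The linear growth of $\phi$ is what lets us use only the second moment of $\kappa$. We have $0\le\phi(G)\le b|G|$, and $v$ is a nonnegative multiple of $G$ with $|v|\le b$. Also,

$$\frac{b^3}{(b^2+|G|^2)^{3/2}}I\preceq\nabla^2\phi(G)\preceq I.$$

It follows that $\|\nabla v\|_F^2\le Q$, and that $\|H\|_F^2\le3Q$ wherever $|G|\le b$.

For smooth $h$, differentiation gives $\mathcal LG=\nabla m+(\nabla^2\log p)G$. Hence

$$\mathcal L(h^2)=2hm-|G|^2,\qquad \mathcal L\phi(G)=v\cdot\nabla m+v^\top(\nabla^2\log p)G-\tfrac12Q.$$

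Apply (B.2), and integrate the term containing $\nabla m$ by parts:

$$\mathbb E[\chi|G|^2]=2\mathbb E[\chi hm]+\mathcal R(h^2), \tag{B.5}$$

$$\tfrac12\mathbb E[\chi Q]=-\mathbb E[m\operatorname{div}_p(\chi v)]+\mathbb E[\chi v^\top(\nabla^2\log p)G]+\mathcal R(\phi(G)). \tag{B.6}$$

Both identities extend by smooth approximation to the regularity in Assumption B.1. Indeed, they involve only the derivatives listed there, and $\nabla^2\phi$ is bounded and continuous. The endpoint terms converge because $L^2(\mathcal I;H^2)\cap H^1(\mathcal I;L^2)$ embeds in $C(\mathcal I;H^1)$.

By (B.3), the right side of (B.5) is at most $4M^2/\lambda$. Letting $R\to\infty$ gives

$$\|G\|_2\le2M/\sqrt\lambda. \tag{B.7}$$

Next, (B.4) gives $\mathbb E(\operatorname{div}_p(\chi v))^2\le2\mathbb E[\chi Q]+3b^2$. By Young's inequality, the first term on the right of (B.6) is at most

$$2M^2+\tfrac14\mathbb E[\chi Q]+b^2.$$

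The second is at most $b\,\mathbb E[\kappa|G|]\le b\Lambda\|G\|_2$. The third is at most $2\lambda b\|G\|_2$. Move $\frac14\mathbb E[\chi Q]$ to the left, substitute (B.7), and let $R\to\infty$. This yields

$$\mathbb EQ\le28K^2M^2(1+\Lambda/\lambda).$$

By Markov's inequality, $|G|>b$ has probability at most $4/K^2$, and $3Q>K^4M^2(1+\Lambda/\lambda)$ has probability at most $84/K^2$. Both conclusions hold outside these events. □

## C From Total Variation to the Jacobian

Two $H^2_{\rm loc}$ functions have the same gradient and Hessian almost everywhere on the set where they agree. This follows by applying Gilbarg & Trudinger (2001, Lemma 7.7) twice.

We also use the convex function $\theta_\eta(u)=\sqrt{u^2+\eta^2}-\eta$. It satisfies $0\le\theta_\eta(u)\le|u|$, and $|\theta_\eta'(u)|$ increases to $\mathbf 1_{u\ne0}$ as $\eta\downarrow0$.

### C.1 A window of noise levels

**Lemma C.1.** *In the window setting, for every $M>0$ there is an $h$ satisfying Assumption B.1 with*

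$$\mathbb P(h\ne q/p-1)\le2\varepsilon\lambda/M.$$

*Proof.* We first construct $u$ and $m$ such that

$$\partial_\tau u-\tfrac12\Delta u=-pm,\qquad u(1,\cdot)=q_1-p_1, \tag{C.1}$$

where $|m|\le M$ and $m=M\operatorname{sign}u$ on $\{u\ne0\}$.

Replace $m$ by $m_j=M\tanh(ju_j)$. Since $p$ is bounded, the nonlinearity is Lipschitz on $L^2(\mathbb R^d)$, and Picard iteration gives a solution $u_j$. The initial value lies in $H^1$, and the forcing is dominated by $Mp\in L^2(\mathcal I\times\mathbb R^d)$. The $L^2$ estimate for the heat equation therefore bounds $u_j$ in $L^2(\mathcal I;H^2)\cap H^1(\mathcal I;L^2)$, uniformly in $j$.

Along a subsequence, $u_j\to u$ weakly in this space and, by Rellich's theorem, almost everywhere. We may also assume $m_j\to m$ weak-* in $L^\infty$. On $\{u\ne0\}$ we have $m_j\to M\operatorname{sign}u$ almost everywhere. This gives the required solution.

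Multiply (C.1) by $\theta_\eta'(u)$ and integrate. Convexity of $\theta_\eta$ gives

$$M\int_{\mathcal I}\!\int p\,|\theta_\eta'(u)|\le\int\theta_\eta(q_1-p_1)\le2\varepsilon.$$

Letting $\eta\downarrow0$ shows that $\mathbb P(u\ne0)\le2\varepsilon\lambda/M$.

Set $h=(q-p-u)/p$. Then $ph$ vanishes initially and $(\partial_\tau-\frac12\Delta)(ph)=pm$, which says that $\mathcal Lh=m$. Duhamel's formula gives

$$|p_\tau h|\le\int_1^\tau e^{(\tau-t)\Delta/2}(Mp_t)\,dt=M(\tau-1)p_\tau.$$

Thus $|h|\le M/\lambda$. Finally, $h=q/p-1$ wherever $u=0$. □

*Proof of Theorem 3.1.* Take $M=4\varepsilon\lambda/\delta$ and $K^2=176/\delta$. Then $|h|\le M/\lambda\le1/2$. With probability at least $1-\delta$, the conclusions of Lemma B.2 hold and $h$ agrees with $q/p-1$, together with two derivatives. On this event,

$$D_\tau=\tau\Big(\frac{\nabla^2h}{1+h}-\frac{\nabla h\nabla h^\top}{(1+h)^2}\Big).$$

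Since $\tau\le2$,

$$\|D_\tau\|_F\le4K^2M\sqrt{1+\Lambda/\lambda}+8K^2M^2/\lambda\le8K^2M\sqrt{1+\Lambda/\lambda}.$$

This proves the first assertion.

The second follows from the known dissipation of Fisher information (see Payaró & Palomar, 2009), which we recall. Let $\lambda=1$ and $S=\nabla\log p=-\mathbb E[z\mid y]/\sqrt\tau$, so that $\int|S|^2p_\tau\le d$. Each $pS_i=\partial_ip$ solves the heat equation. Thus $\mathcal LS_i=0$ and $\mathcal L|S|^2=-\|\nabla^2\log p\|_F^2$.

Apply (B.2) and let $R\to\infty$ to get $\mathbb E\|\nabla^2\log p\|_F^2\le d$. By (2.1), $\Lambda\le1+2\sqrt d\le3\sqrt d$. □

### C.2 A single noise level

Work at $\tau=1$. Put $s=q-p$, $r=q+p$ and $k=s/r$. Then $|k|<1$ and $\int r|k|=2\varepsilon$.

**Lemma C.2.** *We have $\mathbb E|kW|+\mathbb E|\mathcal Ak|\le C\varepsilon\lambda_0$.*

*Proof.* The inequality of Laurent & Massart (2000) states that

$$\mathbb P\big(\big||z|^2-d\big|\ge2\sqrt{dt}+2t\big)\le2e^{-t}.$$

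Hence $U=\big||z|^2-d\big|/(4\sqrt d)$ satisfies $\mathbb P(U\ge t)\le2e^{-t}$ for $t\ge1$. With $t=\log(e/\varepsilon)$, under either class,

$$\mathbb E[|k(y)|U]\le t\,\mathbb E|k(y)|+\mathbb E(U-t)_+\le2\varepsilon t+2e^{-t}.$$

The formula for $W$, and its analogue for $q$, now give

$$\int|k|\big(|\Delta p|+|\Delta q|\big)\le C\varepsilon\lambda_0. \tag{C.2}$$

This proves the bound on $\mathbb E|kW|$.

Next we bound $\int|\Delta s|$. Fix a real measurable $\psi$ with $|\psi|\le1$, and put $F(\zeta)=\int\psi\,(q_\zeta-p_\zeta)$. The Gaussian kernel with complex variance $\zeta$ has $L^1$ norm $(|\zeta|/\operatorname{Re}\zeta)^{d/2}$. Thus $F$ is holomorphic for $\operatorname{Re}\zeta>0$, and

$$|F|\le2(1+1/d)^{d/4}<3\qquad\text{on }|\zeta-1|\le\varrho:=\frac1{2\sqrt d}.$$

For real $\zeta\ge1$ we also have $|F|\le2\varepsilon$.

Let $P$ be the Taylor polynomial of $F$ at $1$ of degree $n=\lceil\log_2(2/\varepsilon)\rceil$. Cauchy's estimates give $|F-P|\le3\cdot2^{-n}$ on $[1,1+\varrho/2]$, so $|P|\le4\varepsilon$ there. Markov's polynomial inequality states that $\sup|P'|\le(2n^2/\ell)\sup|P|$ on an interval of length $\ell$. Hence $|F'(1)|\le32n^2\sqrt d\,\varepsilon$. Since $F'(1)=\frac12\int\psi\Delta s$,

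$$\int|\Delta s|\le C\varepsilon\lambda_0. \tag{C.3}$$

Finally, differentiating $s=rk$ and $p=r(1-k)/2$ gives

$$2r|\nabla k|^2=\Delta(rk^2)-2k\Delta s+k^2\Delta r,$$

$$2p\mathcal Ak=\frac{1-k}2(\Delta s-k\Delta r)-r|\nabla k|^2.$$

Integrate the first identity against $\chi$. The term $\int rk^2\Delta\chi$ tends to zero as $R\to\infty$, so (C.2) and (C.3) give $\int r|\nabla k|^2\le C\varepsilon\lambda_0$. The second identity then bounds $\mathbb E|\mathcal Ak|$. □

**Lemma C.3.** *In the single-time setting, for $\lambda\ge\lambda_0$ and $M>0$ there is an $h$ satisfying Assumption B.1 with*

$$\mathbb P(h\ne k)\le C_1\varepsilon\lambda/M+\sqrt d/\lambda,$$

*where $C_1$ is universal.*

*Proof.* On the Sobolev space $H^1(p^2dy)$, minimize

$$\int\Big(\frac14|\nabla h|^2+\frac\lambda2h^2+\frac M2|h-k|\Big)p^2.$$

The measure $p^2dy$ is finite. The functional is therefore continuous, and it is also coercive and strictly convex, so it has a unique minimizer. Truncation at $\pm M/(2\lambda)$ does not increase it. Hence $|h|\le M/(2\lambda)$.

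Since $\mathcal A=\frac1{2p^2}\operatorname{div}(p^2\nabla\,\cdot)$, the subdifferential optimality condition is

$$\lambda h-\mathcal Ah=m',\qquad |m'|\le M/2,$$

with $m'=\frac M2\operatorname{sign}(k-h)$ where $h\ne k$. Interior elliptic regularity gives $h\in H^2_{\rm loc}$. Also $|\mathcal Ah|\le M$, so Assumption B.1 holds.

Put $u=k-h$. Convexity gives $\theta_\eta'(u)\mathcal Au\le\mathcal A\theta_\eta(u)$, and $u\theta_\eta'(u)\ge0$. Therefore

$$\frac M2|\theta_\eta'(u)|=\theta_\eta'(u)\big(\lambda k-\mathcal Ak-\lambda u+\mathcal Au\big)\le\lambda|k|+|\mathcal Ak|+\mathcal A\theta_\eta(u).$$

Integrate against $\chi p$ and use (B.2). Since $u$ is bounded, we can let $R\to\infty$ and then $\eta\downarrow0$. This gives

$$\frac M2\,\mathbb P(u\ne0)\le\lambda\mathbb E|k|+\mathbb E|\mathcal Ak|+\frac12\mathbb E\Big[|W|\Big(|k|+\frac M{2\lambda}\Big)\Big].$$

Lemma C.2 and (B.1) finish the proof. □

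*Proof of Theorem 4.1.* Take $\lambda=4\lambda_0/\delta$, $M=4C_1\varepsilon\lambda/\delta$ and $K^2=176/\delta$. If $\varepsilon\le\delta/(8C_1)$, then $|h|\le M/\lambda\le1/2$. With probability at least $1-\delta$, the conclusions of Lemma B.2 hold and $h$ agrees with $k$, together with two derivatives. Since $q/p=(1+k)/(1-k)$, on this event

$$D_1=\frac{2\nabla^2h}{1-h^2}+\frac{4h\,\nabla h\nabla h^\top}{(1-h^2)^2}.$$

Its Frobenius norm is at most $CK^2M\sqrt{1+\Lambda/\lambda}\le C\delta^{-3}\varepsilon\sqrt{\lambda_0(\lambda_0+\Lambda)}$. □

## D Constructing the Extremal Classes

### D.1 A random set of memorized images

Let $\gamma=\mathcal N(0,I_n)$, with density $\varphi$. Let $\{x_i\}$ be a Poisson process on $\mathbb R^n$ with constant intensity $\rho=(\pi e)^{-n/2}$. Put

$$\Gamma=\rho^{-1}\sum_i\varphi(x_i)\delta_{x_i},\qquad Z=\Gamma(\mathbb R^n).$$

Then $\mathbb EZ=1$.

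Fix $y$ and $\tau\in[1,1+n^{-1/2}]$. Write $\vartheta=\tau/(1+\tau)$ and use the coordinate $\xi=(x-y/(1+\tau))/\sqrt\vartheta$. The points $\xi_i$ form a Poisson process of intensity $\rho\vartheta^{n/2}$. For a prior proportional to $\alpha\gamma+\beta\Gamma$, Bayes' rule shows that the posterior of $\xi$ is proportional to

$$\alpha\gamma+\beta\sum_iw_i\delta_{\xi_i},\qquad
w_i=\frac{\varphi(\xi_i)}{\rho\vartheta^{n/2}}=\exp\Big(\frac{n-|\xi_i|^2}2-a_\tau\Big). \tag{D.1}$$

Here $a_\tau=\frac n2\log(2\vartheta)\in[0,\sqrt n/4]$. The denoiser Jacobian is $\operatorname{Cov}(\xi\mid y)/(1+\tau)$.

Let $E(\omega,B)$ be the event that some point $\xi_*$, with direction $e_*=\xi_*/|\xi_*|$, satisfies

$$w_*\in[\omega,2\omega],\qquad |\xi_*|^2\ge n/2,\qquad \sum_{i\ne*}w_i\big(1+\langle\xi_i,e_*\rangle^2\big)\le B.$$

**Lemma D.1.** *There is a universal $c_0>0$ such that, for large $n$, all $(\tau,y)$ as above, $\omega\in[1/n,n]$ and $B>2$,*

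$$\mathbb P_\Gamma\big(E(\omega,B)\big)\ge(1-2/B)\big(1-e^{-c_0/(\omega\sqrt n)}\big).$$

*Proof.* The condition $w\in[\omega,2\omega]$ defines a spherical shell. For large $n$, its squared radii fill an interval of length $2\log2$ inside $[n-\sqrt n,n+\sqrt n]$. By Stirling's formula, the $\chi_n^2$ density there is at least $c/\sqrt n$. The expected number of points in the shell is therefore

$$\int_{\rm shell}\frac\varphi w\ge\frac{c_0}{\omega\sqrt n}.$$

If the shell is occupied, condition on its innermost point $\xi_*$. The other points form a Poisson process of the same intensity on a subset of $\mathbb R^n$. The sum defining $E$ thus has conditional mean at most $\int\varphi(\xi)(1+\langle\xi,e_*\rangle^2)\,d\xi=2$. Apply Markov's inequality. □

### D.2 A Gaussian source

*Proof of Theorem 5.1(1).* Take $n=d$, $\omega=c_0/(5\sqrt n)$ and $B=200$. For every $(\tau,y)$, the event $E$ fails with $\Gamma$-probability at most $0.02$.

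By Fubini's theorem and Markov's inequality, with $\Gamma$-probability at least $0.8$ the event holds for at least $90\%$ of $y\sim p_1$. The same is true on the window. Also $\mathbb P(Z>2)\le1/2$. We can therefore fix $\Gamma$ with both properties and $Z\le2$.

Let $\beta=\epsilon/2$ and $\nu=(\gamma+\beta\Gamma)/(1+\beta Z)$. Then $\operatorname{TV}(\gamma,\nu)\le\epsilon$.

On $E$, and for large $n$, we have $w_*\le1$, so the measure (D.1) has mass at most $1+201\beta$. Keeping only its Gaussian part and the atom $\xi_*$ gives

$$\operatorname{Var}(\langle\xi,e_*\rangle\mid y)\ge\frac{\min_t\big[1+t^2+\beta w_*(|\xi_*|-t)^2\big]}{1+201\beta}\ge\frac{1+\beta c_0\sqrt n/20}{1+201\beta}.$$

For large $n$, this is at least $1+c\beta\sqrt n$. The source variance equals one. Dividing the difference by $1+\tau\le3$ proves the claim. □

### D.3 Staggering the memorization thresholds

*Proof of Theorem 5.1(2).* We first build one block in $\mathbb R^n$ and then take a product.

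**One block.** Let $E=E(100,4)$. By Lemma D.1 it has $\Gamma$-probability at least $c_1/\sqrt n$ for each $(\tau,y)$. Consequently,

$$X(\Gamma):=\int_1^{1+n^{-1/2}}\mathbb P_{y\sim\gamma*\mathcal N(0,\tau I)}(E)\,d\tau$$

has mean at least $c_1/n$. Since $\mathbb E(1+Z)=2$, we can fix $\Gamma$ with $Z<\infty$ and $X(\Gamma)\ge c_1(1+Z)/(2n)$. For $0<\eta\le1$, define

$$\mu_0=\frac{\gamma+\Gamma}{1+Z},\qquad \nu_0=\frac{(1+\eta)\gamma+\Gamma}{1+\eta+Z}.$$

We have $|d\nu_0/d\mu_0-1|\le\eta$, so $\operatorname{KL}(\nu_0\|\mu_0)\le\eta^2$. Since $\mu_0\ge\gamma/(1+Z)$,

$$\int_1^{1+n^{-1/2}}\mathbb P_{y\sim\mu_0*\mathcal N(0,\tau I)}(E)\,d\tau\ge\frac{c_1}{2n}. \tag{D.2}$$

On $E$, put $a=|\xi_*|$. Consider (D.1) with $\beta=1$ and $\alpha\in[1,2]$. Its mass $T_\alpha$ lies in $[100,206]$. After normalization, let $m_\alpha$ and $V_\alpha$ be the mean and variance of $t=\langle\xi,e_*\rangle$. The inequality $(t-a)^2\le(1+a^2)(1+t^2)$ gives, for $n\ge4$,

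$$V_\alpha+(m_\alpha-a)^2\le\frac{(2+4)(1+a^2)}{100}\le\frac{a^2}9.$$

Thus $m_\alpha\ge2a/3$ and $V_\alpha\le a^2/9$. Differentiating the variance,

$$\frac{dV_\alpha}{d\alpha}=\frac{1+m_\alpha^2-V_\alpha}{T_\alpha}\ge\frac{a^2}{618}\ge\frac n{1236}.$$

Integrate from $1$ to $1+\eta$. On $E$, the two block Jacobians differ by at least $c\eta n$ in operator norm.

**The product.** Take $N=C_2n$ independent blocks, where $C_2$ is a universal integer with $e^{-c_1C_2/6}\le0.1$. Put $\eta=\epsilon/\sqrt N$. In both classes, dilate block $j$ by $t_j^{-1/2}$, with $t_j$ chosen below. Pinsker's inequality gives

$$\operatorname{TV}(\mu,\nu)\le\sqrt{N\eta^2/2}\le\epsilon.$$

Observing block $j$ at variance $\tau$ is equivalent to observing the undilated block at variance $t_j\tau$, with the same Jacobian. Draw the $t_j$ independently and uniformly from $[1/2,2]$. For each $\tau\in[1,2]$, the density of $t_j\tau$ is at least $1/3$ on $[1,2]$.

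By (D.2), given $\tau$, each block independently satisfies $E$ with probability at least $c_1/(6n)$. Some block does so with probability at least $0.9$. By averaging, we can fix the $t_j$ so that this remains true for uniform $\tau$ and $y\sim p_\tau$. Since $D_\tau$ is block diagonal, on this event

$$\|D_\tau(y)\|_{\rm op}\ge c\eta n=c\,C_2^{-1/2}\,\epsilon\sqrt n.$$

It remains to bound $\Lambda$. Let $z_j$ be the noise in block $j$. Bounding each block's top eigenvalue by its trace gives $\kappa\le\mathbb E[\max_j|z_j|^2\mid y]$. Hence

$$\Lambda\le n+\Big(\sum_{j=1}^N\operatorname{Var}|z_j|^2\Big)^{1/2}=n+\sqrt{2Nn}\le Cn.$$

The construction has dimension $C_2n^2$. For larger $d$, append coordinates that vanish under both classes. □
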